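# Size-Independent Convergence of Decentralized Linearized ADMM on Small World Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ling, Shi, Wu, and Ribeiro observed numerically that the speed of their decentralized linearized ADMM (DLM) on small world networks hardly depends on the number of agents. Spectral gap bounds cannot explain this, because the gap of such networks vanishes as they grow. This paper proves size independence and finds the sharp rates. Take any connected, uniformly sparse network and let each agent add one random link with fixed probability $q$. Let the local costs be smooth and convex, have a strongly convex average, and be fixed before the links are drawn. Then DLM, with constant parameters and a proximal weight no smaller than the smoothness constant, reaches root mean square error $\epsilon$ in $O(\log^3(1/\epsilon))$ iterations, whatever the number of agents. If every local cost is strongly convex, tuning the penalty gives $O(\log^2(1/\epsilon))$. A variant that knows the network and relays messages needs $O(\log(1/\epsilon))$ rounds, with any prescribed probability below one. For $q\le1/2$, the exponents 3, 2, and 1 are optimal for constant-parameter DLM, for linear rules built from the Laplacian and the degrees, and for arbitrary algorithms, respectively.**

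***Index Terms*— decentralized optimization, linearized ADMM, small world networks, scalability, lower bounds**

## I. Introduction

Suppose that $n$ agents, each of which talks only to its neighbors in a network, want to solve

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x),\tag{1}$$

where $f_i$ is private to agent $i$. The decentralized linearized alternating direction method of multipliers (DLM) of Ling, Shi, Wu, and Ribeiro [1] solves (1) exactly, using one gradient and one exchange per iteration. Its authors tested it on rings with additional random links. Increasing the number of agents fivefold at a fixed average degree changed its speed very little [1, Fig. 4]. Their analysis does not account for this.

Later analyses do not account for it either. The guarantees for decentralized ADMM [2] and EXTRA [3], [4] deteriorate with the spectral gap of the network, as do those for the optimal accelerated methods [5], [6]. On a ring with random links, the longest stretch that no such link touches has length of order $\log n$, and the gap is of order $1/\log^2n$ [7]–[9]. Gap-based bounds therefore give at best $O(\log^2n\,\log(1/\epsilon))$ rounds without acceleration and $O(\log n\,\log(1/\epsilon))$ rounds with it.

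More is known about linear diffusion. Rare stretches of this kind were predicted to make random walks on small worlds relax like $\exp(-k^{1/3})$ [10], [11], and a heat kernel bound of this form holds under anchored expansion [12]. Size-independent rates are available for averaging independent data [13], and the whole spectrum enters recent analyses of decentralized stochastic gradient descent [14], [15]. These results do not cover an exact method with heterogeneous costs. There, unequal curvatures couple the eigenvectors of the network, and error can move from fast modes into slow ones.

This paper removes $n$ from the complexity. Each agent of a connected sparse network adds one random link with probability $q$. The costs are smooth and convex, with a strongly convex average. For a fixed condition number and sparsity, the numbers of rounds are as follows.

| Method | Rounds | Further conditions |
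|---|---|---|
| DLM, constant parameters | $O(q^{-2}\log^3\frac1{q\epsilon})$ | Costs independent of the links |
| DLM, tuned penalty | $O(q^{-1}\log^2\frac1{q\epsilon})$ | In addition, each cost strongly convex |
| Relayed DLM | $O(\log\frac1\epsilon)$ | Known network and long messages; the constant depends on $q$ and the failure probability |

The first two bounds improve on their spectral counterparts when $\log n$ is large compared with $\log(1/\epsilon)$. The third removes the factor $\log n$ at every accuracy. Each power of the logarithm is matched by a lower bound for the corresponding class of methods.

The main idea is to repair the network. We redraw the links of the few regions that received too few, in such a way that the repaired network carries no information about where the repairs were made. The error of DLM on that network cannot concentrate on the repairs, so undoing them changes the iterates very little. No linearity is needed.

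We first recall DLM and define the network model (Section II). We then compare DLM with its repaired copy (Theorem 1 in Section III-B), deduce the first two rates (Theorems 2 and 3 in Section III-C), and obtain a linear rate (Theorem 4 in Section III-D). Lower bounds follow (Theorem 5 in Section IV), and we close with open questions (Section V).

**Notation.** The vector $x=[x_1;\ldots;x_n]$ stacks local variables, and $f(x)=\sum_if_i(x_i)$. Matrices of order $n$ act blockwise. For $A\succeq0$ we write $\|v\|_A^2=v^TAv$, and $A^\dagger$ is the pseudoinverse. The Frobenius norm is $\|\cdot\|_F$. The projection $\Pi$ subtracts the network average. The constant $C$ may change from line to line and never depends on $n$, $p$, or $k$.

## II. Algorithm and Network Model

Networks are undirected and connected, have $n\ge2$ agents, and may have parallel links. Let $D=\operatorname{diag}(d_i)$ be the degree matrix, $L$ the Laplacian, and $L_u=2D-L$ the unoriented Laplacian. The smallest nonzero eigenvalue of $L$ is $\lambda(G)$.

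A network is *$b$-sparse* if its links can be oriented so that at most $b$ of them leave any agent. Rings and trees are 1-sparse, simple planar graphs are 3-sparse, and graphs of maximum degree $b$ are $b$-sparse.

**Assumption 1** Each $f_i$ is convex with an $M_f$-Lipschitz gradient, and (1) has a solution $\tilde x^*$.

**Assumption 2** The average $\frac1n\sum_if_i$ is $m_f$-strongly convex.

**Assumption 3** Each $f_i$ is $m_f$-strongly convex.

Assumption 3 implies Assumption 2. We write $\kappa=M_f/m_f$, $x^*=[\tilde x^*;\ldots;\tilde x^*]$, and $g^*=\nabla f(x^*)$.

### A. DLM

Set $\tilde D=2cD+\rho I$ and $\tilde L_u=cL_u+\rho I$, so that $\tilde D=\tilde L_u+cL$. DLM is the recursion [1, Proposition 1]

$$x(k+1)=\tilde D^{-1}\big[\tilde L_ux(k)-\nabla f(x(k))-\phi(k)\big],\tag{2}$$

$$\phi(k+1)=\phi(k)+cLx(k+1).\tag{3}$$

Given (3), the update (2) is the case $r(k)=0$ of

$$\tilde L_u[x(k+1)-x(k)]+\nabla f(x(k))+\phi(k+1)=r(k).\tag{4}$$

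We call (3)–(4) *DLM with errors $r(k)$*.

**Assumption 4** The parameters satisfy $c>0$ and $\rho\ge M_f$. All agents start from a common point $\tilde x_0$, and $\phi(0)=0$.

### B. Small World Networks

Fix a connected *backbone* $G_0$ and a number $q\in(0,1]$. Each agent $i$ draws a bit $\xi_i$, equal to 1 with probability $q$, and a uniformly random partner $\pi_i$. All these variables are independent. Agent $i$ is *active* if $\xi_i=1$. The network $G$ consists of $G_0$ and the links $\{i,\pi_i\}$ of the active agents, with loops discarded. This is a variant of the Newman–Watts model [7]. If $G_0$ is $a$-sparse, then $G$ is $(a+1)$-sparse.

Except in Theorem 4, the costs and $\tilde x_0$ are fixed before the links are drawn. They may depend on the backbone in any way. The scale of the problem and the mean square error are

$$R^2=\|\tilde x_0-\tilde x^*\|^2+\frac{\|g^*\|^2}{nM_f^2},\qquad \mathcal E(k)=\frac1n\,\mathbb E\|x(k)-x^*\|^2.\tag{5}$$

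Both are per-agent quantities. The average absolute error plotted in [1] has expectation at most $\sqrt{\mathcal E(k)}$.

## III. Convergence Analysis

Dividing the costs, $c$, and $\rho$ by $M_f$ changes neither $x(k)$ nor $R$. We therefore take $M_f=1$, except in the statements of Theorems 2–4. For a $b$-sparse network we put $\nu=(8b+2)c+\rho$.

### A. Preliminaries

For $z=(x,\phi)$ with $\phi$ in the range of $L$, define

$$\|z\|_*^2=\|x\|_{\tilde L_u}^2+c^{-1}\|\phi\|_{L^\dagger}^2.\tag{6}$$

Up to a factor of two, this is the energy function of [1]. Let $\mathcal T$ denote one step of (2)–(3). The first lemma says that errors at worst add up, regardless of the spectral gap.

**Lemma 1** *Under Assumptions 1 and 4, $\mathcal T$ is nonexpansive in $\|\cdot\|_*$, and an error $r$ in (4) displaces the next pair by $\|r\|_{\tilde D^{-1}}$ in this norm. If $\hat x$ follows DLM with errors $r(t)$ from any $\hat x(0)$ and a zero multiplier, then*

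$$\|x(k)-\hat x(k)\|_{\tilde D}\le3\|x(0)-\hat x(0)\|_{\tilde D}+3\sum_{t<k}\|r(t)\|_{\tilde D^{-1}}.\tag{7}$$

**Proof:** See Appendix I. ∎

The constant sequence $\hat x=x^*$ has errors $r=g^*$. Hence, on every $b$-sparse network,

$$\|x(k)-x^*\|_{\tilde D}^2\le9\nu(k+1)^2nR^2.\tag{8}$$

We also need a gap-dependent rate that does not involve the maximum degree. Its proof adds a cross term to the energy, a standard device for primal-dual dynamics [16].

**Lemma 2** *Let Assumptions 1, 2, and 4 hold on a $b$-sparse network with $\lambda(G)\ge\lambda$, where $0<\lambda\le1$. Put $z^*=(x^*,-g^*)$. There is a norm with $\frac12\|z\|_*^2\le\|z\|_\diamond^2\le\frac32\|z\|_*^2$ such that*

$$\|\mathcal Tz-z^*\|_\diamond\le(1-1/\tau)\|z-z^*\|_\diamond,\qquad \tau=C\nu\kappa^2\Big(1+\frac1{c\lambda}\Big).$$

*Under Assumption 3 one can take $\tau=C(\nu\kappa+\frac1{c\lambda})$. The constant $C$ is absolute. In both cases,*

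$$\|x(k)-x^*\|^2\le3\Big(\nu+\frac1{c\lambda}\Big)e^{-2k/\tau}nR^2.\tag{9}$$

**Proof:** See Appendix II. ∎

We now locate the bottlenecks of $G$. The agents can be numbered so that consecutive agents are within three hops in $G_0$, and so that the Laplacian of the path $1,2,\ldots,n$ is at most six times that of $G_0$. This classical ordering [17] is recalled in Appendix III. Let $H$ consist of this path and the random links drawn by the odd-numbered agents. The even-numbered agents are kept in reserve for Theorem 4.

Fix an even integer $s$ with $qs\ge12$, and set

$$\delta=e^{-qs/16}\le1/2.$$

Cut the path into $\lfloor n/s\rfloor$ intervals, called *blocks*, with sizes in $[s,2s)$. If $n<s$ there are no blocks. A block is *good* if it contains at least $qs/4$ active odd agents, and *bad* otherwise. By Chernoff's inequality, a block is bad with probability at most $\delta$. Connected pieces of size about $\log n$ are used in a similar way in [9]. Here $s$ will not depend on $n$, so bad blocks do occur.

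**Lemma 3** *(i) Fix the bits $\xi$, and let $\beta$ be the number of bad blocks. With probability at least $1-500\delta$ over the partners, every set $S$ of at most $n/2$ agents satisfies*

$$|S|\le4s\,(|\partial S|+\beta),\tag{10}$$

*where $\partial S$ is the set of links of $H$ leaving $S$.*

*(ii) Suppose a 2-sparse graph has $|\partial S|\ge\sigma|S|$ for every set $S$ of at most half its vertices, where $0<\sigma\le1$. Then its spectral gap is at least $\sigma^2/18$.*

**Proof:** See Appendix III. ∎

### B. Comparison with a Repaired Network

The central result is that DLM on $G$ stays close, for exponentially many iterations, to DLM on a network whose gap does not depend on $n$. Strong convexity is not required.

**Theorem 1** *Let Assumptions 1 and 4 hold, let $G_0$ be $a$-sparse, and take $b=a+1$. For every even $s$ with $qs\ge12$ there is a random $b$-sparse network $G'\supseteq G_0$, coupled with $G$, such that*

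$$\mathbb P\Big[\lambda(G')<\frac1{1728s^2}\Big]\le500\,\delta .$$

*The DLM iterates $x'(k)$ on $G'$ satisfy, for all $k$ and an absolute constant $C$,*

$$\frac1n\,\mathbb E\|x(k)-x'(k)\|^2\le C\nu s(k+1)^6\,\delta\,R^2.\tag{11}$$

**Proof:** See Appendix IV. ∎

It would not suffice to know that $G$ and $G'$ differ in few links, since the error might sit on exactly those links. The coupling excludes this by making the set of repaired blocks independent of $G'$.

### C. Size-Independent Rates

Now add Assumption 2. Apply (9) to $G'$ when its gap is at least $\lambda=1/(1728s^2)$, and apply (8) otherwise. Together with (11), this gives

$$\mathcal E(k)\le C\Big[\nu s(k+1)^6e^{-qs/16}+\Big(\nu+\frac{s^2}c\Big)e^{-2k/\tau}\Big]R^2,\tag{12}$$

with $C$ absolute and $\tau$ as in Lemma 2. Balancing the two terms yields the next two theorems.

**Theorem 2** *Let Assumptions 1, 2, and 4 hold, and let $G_0$ be $a$-sparse. There is a constant $C$, depending only on $a$, $\kappa$, $c/M_f$, and $\rho/M_f$, such that for all $n$ and $k$,*

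$$\mathcal E(k)\le Cq^{-13}\exp\big(-(q^2k)^{1/3}/C\big)R^2.$$

**Theorem 3** *Let Assumptions 1, 3, and 4 hold, and let $G_0$ be $a$-sparse. Given $\epsilon\in(0,1/2]$, put $\ell=\log(\kappa/(q\epsilon))$. There is a constant $B$, depending only on $a$, such that DLM with*

$$\rho=M_f,\qquad c=s\sqrt{m_fM_f},\qquad s=2\lceil B\ell/q\rceil$$

*has $\mathcal E(k)\le\epsilon^2R^2$ at iteration*

$$k=\lceil B(\kappa+s\sqrt\kappa)\ell\rceil=O\big(\kappa\ell+\sqrt\kappa\,\ell^2/q\big).$$

**Proof of Theorems 2 and 3:** See Appendix V. ∎

**Remark 1** Both theorems concern the unmodified recursion (2)–(3). The numbering, the blocks, and the repairs appear only in the analysis. In Theorem 2, an agent needs no information about the network beyond its own links.

### D. Linear Rate of Convergence

A linear rate becomes possible if the agents know the network. Almost all of them belong to a well connected *core*, which runs DLM. Every other agent receives a delayed estimate from the core and sends back its gradient. The farther away the agent is, the more widely the core averages the estimate and spreads the gradient. Long delays then have exponentially small effects.

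We call this method *relayed DLM*. It is specified by (20) in Appendix VI. The picture of a sparse random graph as an expander with small attachments is from [18].

**Theorem 4** *For every $q\in(0,1]$, $\kappa\ge1$, and $\eta\in(0,1)$ there is a constant $C$ with the following property. For any connected backbone, with probability at least $1-\eta$, the estimates of relayed DLM after $k$ communication rounds satisfy*

$$\frac1n\sum_{i=1}^n\|x_i(k)-\tilde x^*\|^2\le Ce^{-k/C}R^2.$$

*This holds simultaneously for all $k$, all common starting points, and all costs satisfying Assumptions 1 and 2 with $M_f/m_f=\kappa$. Each agent evaluates at most one gradient per round. The method depends on $G$, and its messages may contain many vectors.*

**Proof:** See Appendix VI. ∎

## IV. Lower Bounds

The three rates are already sharp for the scalar costs

$$f_i(\tilde x)=\tfrac12(\tilde x-y_i)^2,\qquad \tilde x_0=0,\tag{13}$$

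for which $\kappa=1$ and $R^2=\|y\|^2/n$.

A *gossip rule of degree $k$* outputs $Ay$, where $A$ is a real linear combination of products of $L$ and functions of $D$, with at most $k$ factors $L$ in each product. The rule may depend on $G$ but not on $y$. Substituting $2$ for $D$ and a number $\lambda$ for $L$ gives a polynomial $Q(\lambda)$, and we require $|Q(0)|\ge1/2$. This holds whenever the same formula, applied on a ring with identical data, at least halves the initial error.

On (13), DLM and decentralized ADMM produce outputs of this form for every parameter schedule that does not depend on $y$. So do EXTRA and the accelerated methods of [5], [6] when they are built on $L$.

**Theorem 5** *Let $q\le1/2$ and $k\ge1$. In each case below there are data $y\ne0$, independent of the random links, for which the mean square error is at least*

$$C^{-1}q^2e^{-Ct}R^2.$$

*(i) For DLM with constant $c>0$ and $\rho\ge1$ on any sufficiently large ring backbone, this holds with $t=(q^2k)^{1/3}$ at one of the iterations $k-1,k,k+1$. Here $C$ depends only on $c$ and $\rho$.*

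*(ii) There are arbitrarily large backbones of maximum degree four, depending on $k$ and $q$, on which it holds with $t=(qk)^{1/2}$ for every gossip rule of degree $k$. Here $C$ is absolute.*

*(iii) On any sufficiently large ring backbone, it holds with $t=qk$ for every algorithm that uses $k$ rounds, even one that knows $G$. Here $C$ is absolute.*

**Proof:** See Appendix VII. ∎

Thus the exponents in Theorems 2 and 3 have the right dependence on both $k$ and $q$. In particular, for fixed $\kappa$, Chebyshev acceleration cannot improve the size-independent exponent that DLM reaches by tuning a single parameter.

## V. Conclusion

On a sparse network with a fixed density of random links, the mean square error of DLM obeys bounds that do not involve the number of agents. This establishes, in a precise model, the scalability observed in [1]. The slow regions that determine the spectral gap are rare enough to cost only powers of $\log(1/\epsilon)$. The sharp power is three for constant parameters, two for a tuned penalty with strongly convex local costs, and one when the agents know the network and can relay messages.

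We have not determined the best dependence on $\kappa$, or the best dependence on $q$ in Theorem 4. We also leave open whether a size-independent linear rate is possible with one vector per message and only local knowledge of the network.

## Appendix I: Proof of Lemma 1

Consider two pairs with difference $(u,\psi)$, and let $h$ be the difference of their gradients. A superscript $+$ denotes values after one exact step. With $\Delta=u^+-u$,

$$\tilde L_u\Delta+h+\psi^+=0,\qquad\psi^+-\psi=cLu^+.\tag{14}$$

Let $V=\|(u,\psi)\|_*^2$. Take the inner product of the first equation with $2u^+$, and use $(u^+)^T\psi^+=c^{-1}(\psi^+-\psi)^TL^\dagger\psi^+$. This gives

$$V^+-V=-\|\Delta\|_{\tilde L_u}^2-c\|u^+\|_L^2-2h^Tu^+.$$

Convexity and smoothness give $\|h\|^2\le h^Tu$, so

$$h^Tu^+\ge\tfrac14h^Tu+\tfrac34\|h\|^2-\|h\|\|\Delta\|\ge\tfrac14h^Tu-\tfrac13\|\Delta\|^2.$$

Since $\tilde L_u\succeq I$, we obtain

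$$V^+\le V-\Omega/3,\qquad\Omega:=\|\Delta\|_{\tilde L_u}^2+c\|u^+\|_L^2+h^Tu\ge0.\tag{15}$$

Hence $\mathcal T$ is nonexpansive.

An error $r$ adds $(\tilde D^{-1}r,\,cL\tilde D^{-1}r)$ to the next pair. Because $\tilde L_u+cL=\tilde D$, this displacement has norm $\|r\|_{\tilde D^{-1}}$. Along the two sequences in the lemma, therefore,

$$\sqrt{V(k)}\le\|u(0)\|_{\tilde D}+\sum_{t<k}\|r(t)\|_{\tilde D^{-1}}.$$

Finally, the difference of any two sequences obeying (3) satisfies, for $k\ge1$,

$$\|u(k)\|_{\tilde D}^2=\|u(k)\|_{\tilde L_u}^2+c^{-1}\|\psi(k)-\psi(k-1)\|_{L^\dagger}^2\le5\max\{V(k),V(k-1)\}.\tag{16}$$

This proves (7). ∎

## Appendix II: Proof of Lemma 2

For a link oriented from $i$ to $j$ we have $\|w_i+w_j\|^2\le8\|w_i\|^2+2\|w_i-w_j\|^2$. Summing over the links gives

$$L_u\preceq8bI+2L.\tag{17}$$

Consequently, $\|w\|_{\tilde L_u}^2\le\nu\|w\|^2+2c\|w\|_L^2$ for all $w$. If $w=\Pi w$, then also $\|w\|_{\tilde L_u}^2\le(\nu/\lambda)\|w\|_L^2$.

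The pair $z^*$ is a fixed point of $\mathcal T$. We use the notation of Appendix I for $z-z^*$.

*Step 1: a bound $\|u^+\|^2\le K_0\Omega$.* Under Assumption 3 we have $\|u\|^2\le\kappa h^Tu$, so $K_0=2\kappa$ works.

Under Assumption 2, let $\bar u=u-\Pi u$. Strong convexity of the average gives

$$\|\bar u\|\le\kappa\|\nabla f(x^*+\bar u)-g^*\|\le\kappa(\|h\|+\|\Pi u\|).$$

Moreover, $\|h\|$ and $\|\Delta\|$ are at most $\sqrt\Omega$, and

$$\|\Pi u\|\le\|\Delta\|+\|\Pi u^+\|\le\big(1+(c\lambda)^{-1/2}\big)\sqrt\Omega.$$

Thus $K_0=32\kappa^2(1+\frac1{c\lambda})$ works.

*Step 2: the cross term.* Put $w=L^\dagger\psi$ and $\Theta=c^{-1}w^T\tilde L_uu$. Then $V=\|u\|_{\tilde L_u}^2+c^{-1}\|w\|_L^2$ and

$$|\Theta|\le\tfrac12\sqrt{\nu/(c\lambda)}\,V\le\tfrac14\Big(\nu+\frac1{c\lambda}\Big)V.$$

By (14), $w^+-w=c\Pi u^+$, and so

$$\Theta^+-\Theta=-c^{-1}\big(\|w^+\|_L^2+h^Tw^+\big)+(\Pi u^+)^T\tilde L_uu.$$

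Here $|h^Tw^+|\le\frac12\|w^+\|_L^2+\Omega/(2\lambda)$. Let $E=\nu\|u^+\|^2+2\Omega$, which is at most $3\nu K_0\Omega$. The $\tilde L_u$-norms of $u^+$, $\Pi u^+$, and $u$ are at most $\sqrt E$, $\sqrt E$, and $2\sqrt E$, respectively. Hence

$$\Theta^+-\Theta\le-\frac{V^+}2+3E+\frac\Omega{2c\lambda}\le-\frac{V^+}2+\frac K3\Omega,\qquad K:=27\Big(\nu K_0+\frac1{c\lambda}\Big).\tag{18}$$

*Step 3: contraction.* The quadratic form $U=V+\Theta/K$ lies between $V/2$ and $3V/2$. Let $\|\cdot\|_\diamond$ be its square root. By (15) and (18),

$$U^+\le U-\frac{V^+}{2K}\le U-\frac{U^+}{3K}.$$

This gives the contraction with $\tau=8K$. Inequality (9) follows from $\|u\|^2\le V$ and $V(0)\le(\nu+\frac1{c\lambda})nR^2$. ∎

## Appendix III: The Numbering and Proof of Lemma 3

Walk around a rooted spanning tree of $G_0$ in depth-first order. List a vertex of even depth at its first visit, and a vertex of odd depth at its last visit. Every second step goes from odd to even depth, and each such step lists one of its endpoints. Consecutive listings are therefore at most three steps apart.

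The walk uses each tree link twice. By the Cauchy–Schwarz inequality, $\sum_i\|x_i-x_{i+1}\|^2$ is at most six times the Laplacian form of the tree. In particular, $\lambda(G)\ge\lambda(H)/6$.

*(i)* If $n<s$, the path alone gives (10). Otherwise, let $N$ be the number of blocks. Call a pair $F\subseteq F'$ of sets of blocks *closed* if

- $F$ is nonempty and consists of good blocks;
- $|F'|\le2|F|$, and $F'$ covers at most $3n/4$ agents;
- every active odd agent in $F$ has its partner in $F'$.

Fix $j=|F|$ and put $\alpha=\min\{3/4,\,4j/N\}$. At most $(eN/j)^{2j}\le(4e/\alpha)^{2j}$ pairs satisfy the first two conditions. Each satisfies the third with probability at most $\alpha^{jqs/4}$. A closed pair with $|F|=j$ therefore exists with probability at most $\zeta^j$, where

$$\zeta=16e^2(3/4)^{qs/4-2}\le211\,\delta.$$

Summing over $j$, a closed pair exists with probability at most $2\zeta\le500\delta$. This bound is trivial when $\zeta>1/2$.

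Suppose that no pair is closed, and let $|S|\le n/2$. Put $t=|\partial S|+\beta$. Let $F$ consist of the good blocks contained in $S$. Every other block meeting $S$ is bad or is split by $S$, and a split block contains a path link of $\partial S$. Hence $|S|\le2s(|F|+t)$, which proves (10) if $|F|\le t$.

If $|F|>t$, form $F'$ by adding to $F$ the blocks that contain partners of its active odd agents. Each added block is bad, or is split by $S$, or receives a random link in $\partial S$. Thus $|F'\setminus F|\le t$. Since the pair is not closed, $F'$ covers more than $3n/4$ agents. This forces $2st>n/4$, so $|S|\le n/2<4st$.

*(ii)* This is the usual Cheeger argument, with (17) in place of a degree bound. Let $w\ge0$ be a scalar function supported on at most half of the vertices. Integrating over the level sets of $w^2$ gives

$$\sigma\|w\|^2\le\sum_{\text{links }\{i,j\}}|w_i^2-w_j^2|\le\|w\|_L\big(16\|w\|^2+2\|w\|_L^2\big)^{1/2}.$$

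It follows that $\|w\|_L^2\ge\sigma^2\|w\|^2/18$. Apply this to the positive and negative parts of a function minus its median. ∎

## Appendix IV: Proof of Theorem 1

*The coupling.* Keep all the partners $\pi_i$, and keep the bits in each good block. In each bad block, independently redraw the bits from their law conditioned on the block being good. Call the resulting bits $\xi'$ and the resulting network $G'$. If there are no blocks, set $G'=G$.

Whether a block was good or bad, its new bits have the same conditional law. Therefore *the indicators of the originally bad blocks are independent of each other and of $(\xi',\pi)$.*

All blocks are good for $\xi'$, and $\pi$ is independent of $\xi'$. Lemma 3 with $\beta=0$ and $\sigma=1/(4s)$ gives the claim about $\lambda(G')$.

*The errors.* Let $e=x'-x^*$, and mark the matrices and degrees of $G'$ by primes. Equip $x'$ with the multiplier $cL\sum_{j=1}^tx'(j)$ at time $t$. It then follows DLM on $G$ with errors

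$$r(t)=c(L_u-L_u')[e(t+1)-e(t)]+c(L-L')\sum_{j=1}^{t+1}e(j).$$

The two networks differ only in links $\{i,\pi_i\}$ with $i$ in a bad block. For $t<k$, such a link contributes at each of its endpoints a vector of norm at most

$$w_i=2c\sum_{j=0}^k\big(\|e_i(j)\|+\|e_{\pi_i}(j)\|\big).$$

At most $d_v+d_v'$ of these links meet agent $v$, and $\tilde D\succeq2cD$. By the Cauchy–Schwarz inequality,

$$\|r(t)\|_{\tilde D^{-1}}^2\le\frac1{2c}\sum_iw_i^2\,\mathbf 1\{i\text{ is in a bad block}\}\sum_{v\in\{i,\pi_i\}}\Big(1+\frac{d_v'}{d_v}\Big).\tag{19}$$

*Averaging over the repairs.* Condition on $(\xi',\pi)$. This fixes every $w_i$, while the blocks remain bad independently, each with probability at most $\delta\le1/2$.

Suppose the random links of $G'$ at $v$ were drawn in $J$ different blocks, of which $X$ were originally good. Then $d_v\ge1+X$ and $d_v'\le d_v+2sJ$. If $J\ge1$, then given that the block of $i$ is bad, $X$ stochastically dominates a binomial variable with parameters $J-1$ and $1/2$. The conditional mean of $1/(1+X)$ is then at most $2/J$. In all cases, the conditional mean of $d_v'/d_v$ is at most $1+4s$. So (19) gives

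$$\mathbb E\|r(t)\|_{\tilde D^{-1}}^2\le\frac{6s\delta}c\,\mathbb E\sum_iw_i^2.$$

*Averaging over $G'$.* If $\xi_i'=0$, then $\pi_i$ is still uniform given $\xi'$ and $G'$. If $\xi_i'=1$, then either $\pi_i=i$ or $\{i,\pi_i\}$ is a link of $G'$. Since $D'\succeq I$,

$$\mathbb E\sum_i\big(\|e_i(j)\|^2+\|e_{\pi_i}(j)\|^2\big)\le4\,\mathbb E\|e(j)\|_{D'}^2\le\frac{18\nu}c(j+1)^2nR^2,$$

where the last step is (8). Hence $\mathbb E\sum_iw_i^2\le144c\nu(k+1)^4nR^2$. By (7),

$$\mathbb E\|x(k)-x'(k)\|^2\le9k\sum_{t<k}\mathbb E\|r(t)\|_{\tilde D^{-1}}^2\le C\nu s(k+1)^6\delta\,nR^2.\qquad∎$$

## Appendix V: Proofs of Theorems 2 and 3

For Theorem 2, put $t=(q^2k)^{1/3}$ and choose an even $s$ with $t+12\le qs\le t+14$. Lemma 2 gives $\tau\le Cs^2$, and

$$k/s^2\ge t^3/(t+14)^2\ge t-28.$$

Both exponentials in (12) are therefore at most $Ce^{-t/C}$. Both prefactors are at most $Cq^{-13}(1+t)^{19}$. Enlarging $C$ absorbs the power of $1+t$.

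For Theorem 3, the normalized parameters are $\rho=1$ and $c=s/\sqrt\kappa$. Thus $\nu\le C(1+s/\sqrt\kappa)$, and Lemma 2 under Assumption 3 gives $\tau\le C(\kappa+s\sqrt\kappa)$. Here $C$ depends only on $a$.

For large $B$ we have $qs\ge12$, and both exponentials in (12) are at most $e^{-B\ell/C}$. Both prefactors are at most $(CB^2\kappa\ell^2/q)^8$. Since $\ell\ge\log2$ and $e^\ell=\kappa/(q\epsilon)$, a sufficiently large $B$, depending only on $a$, makes (12) at most $\epsilon^2R^2$. ∎

## Appendix VI: Proof of Theorem 4

Three rounds on $G$ simulate one round on the path together with the random links. We count these simulated rounds. The even integer $s$ will be large in terms of $q$, $\kappa$, and $\eta$. In particular, we require

$$qs\ge12,\qquad500\delta+\sqrt\delta\le\eta/2,\qquad16\sqrt\delta\le1/(6\kappa).$$

*Step 1: the core.* By Lemma 3 and Markov's inequality, with probability at least $1-\eta/2$ inequality (10) holds and $\beta\le\sqrt\delta\,n/s$. Condition on such an outcome of the variables of the odd agents.

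Starting from $H$, repeatedly delete a set $S$ that contains at most half of the remaining agents and has fewer than $|S|/(16s)$ links to the other remaining agents. The union $\mathcal U$ of the deleted sets always satisfies $|\partial\mathcal U|\le|\mathcal U|/(16s)$.

We claim that $|\mathcal U|\le16\sqrt\delta\,n$ throughout. If this holds before a deletion, then $|\mathcal U|\le2n/3$ after it. Applying (10) to the smaller of $\mathcal U$ and its complement gives

$$|\mathcal U|/2\le|\mathcal U|/4+4\sqrt\delta\,n,$$

which restores the claim.

The agents left at the end form the core. By Lemma 3(ii), the subgraph of $H$ that they induce has gap at least $\lambda=1/(4608s^2)$. The average of their costs is $1/(2\kappa)$-strongly convex, because $|\mathcal U|\le n/(2\kappa)$.

From now on all matrices refer to this subgraph, with $c=\rho=1$ and $\nu=19$. By (17), $\|w\|_{\tilde D}^2\le(20/\lambda)\|w\|_L^2$ whenever $w=\Pi w$. The matrix $P=\tilde D^{-1}\tilde L_u$ fixes constant vectors and is self-adjoint for the inner product of $\tilde D$. Its other eigenvalues therefore lie in $[0,1-\gamma]$, where $\gamma=\lambda/20$.

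*Step 2: the other agents.* A *gateway* is an active even agent whose partner is in the core, and that partner is its *contact*. To ensure that a gateway exists, also declare one fixed core agent to be a gateway, with itself as contact.

Each $i\in\mathcal U$ uses the nearest gateway along the path, with ties broken to the left. Its *level* $l_i$ is its distance to that gateway plus the number of gateways with the same contact. Let $\mathcal U_l$ be the set of agents of level $l$. Each of them is within $l$ hops of its contact, and at most $2l$ of them share a contact.

Even agents are gateways independently, each with probability at least $q/2$. Given the gateways, the random contacts are independent and uniform on the core. So the number of gateways sharing the contact of $i$ is at least $j+2$ with probability at most $2^j/j!$. Both parts of $l_i$ thus have exponential tails, with constants depending only on $q$.

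Apply Markov's inequality to $\sum_{i\in\mathcal U}e^{\omega l_i}$ for a small $\omega=\omega(q)>0$. With conditional probability at least $1-\eta/2$,

$$|\mathcal U_l|\le C_1\sqrt\delta\,ne^{-\omega l}\quad\text{for all }l,$$

where $C_1$ depends only on $q$ and $\eta$. Assume that this holds.

*Step 3: the algorithm.* Set $t_l=\lceil(l+s)/\gamma\rceil$ and $T_l=2(t_l+l)$. For a vector $x$ on the core, let $A_lx$ assign to each agent of $\mathcal U_l$ the entry of $P^{t_l}x$ at its contact. Write $f_l$ for the aggregate cost of $\mathcal U_l$, and $f_0$ for that of the core. Starting as in Assumption 4, the core runs (3) together with

$$x(k+1)=\tilde D^{-1}\Big[\tilde L_ux(k)-\nabla f_0(x(k))-\phi(k)-\sum_{l:\,T_l\le k}A_l^T\nabla f_l\big(A_lx(k-T_l)\big)\Big].\tag{20}$$

The delay $T_l$ allows $t_l$ rounds for $P^{t_l}$, then $l$ rounds each way between contact and agent, and then $t_l$ rounds for $(P^T)^{t_l}$. These operations are pipelined. The agents of $\mathcal U_l$ use $A_lx(k-T_l)$ as their estimates, with the convention $x(j)=x(0)$ for $j<0$.

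Splitting $u$ into its $\tilde D$-weighted mean and the remainder gives

$$\|A_lu\|\le a_l\|u\|_{\tilde D},\qquad a_l:=\big(2C_1\sqrt\delta\,e^{-\omega l}\big)^{1/2}+\sqrt{2l}\,e^{-l-s}.$$

By duality, $\|A_l^Tv\|_{\tilde D^{-1}}\le a_l\|v\|$.

*Step 4: convergence.* Let $g_l^*$ be the restriction of $g^*$ to $\mathcal U_l$. Add to $f_0$ the linear function with gradient $\sum_lA_l^Tg_l^*$. Since $A_l$ preserves constant vectors, $A_l^T$ preserves sums. The modified core problem therefore has solution $\tilde x^*$, and Lemma 2 applies to it with $\tau\le C\kappa^2s^2$. The recursion (20) is DLM with errors for this problem.

The sum $\sum_la_l$ decays exponentially in $s$. Fix $s$ so that it is at most $1/(200\tau)$. Since $a_l$ decays exponentially in $l$ and $T_l$ grows linearly, we can then fix $\theta\in(0,1/(2\tau)]$ with

$$\sum_la_le^{\theta T_l}\le\frac1{100\tau}.\tag{21}$$

These choices depend only on $q$, $\kappa$, and $\eta$.

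Let $z^*$ be the fixed point for the modified problem. Put $w(k)=\|z(k)-z^*\|_\diamond$ and $W=w(0)+\|g^*\|$. The optimal multiplier has $\tilde D^{-1}$-norm at most $2\|g^*\|$, and hence $L^\dagger$-norm at most $2\sqrt{20/\lambda}\,\|g^*\|$. It follows that $W^2\le CnR^2$.

Suppose that $w(j)\le We^{-\theta j}$ for all $j\le k$. By (16), and because $x(0)$ is a constant vector,

$$\|x(j)-x^*\|_{\tilde D}\le9We^{-\theta j}\qquad(j\le k).$$

Consider the contribution of level $l$ to $\|r(k)\|_{\tilde D^{-1}}$. It is at most $a_l^2\|x(k-T_l)-x^*\|_{\tilde D}$ if $k\ge T_l$, and at most $a_l\|g^*\|$ otherwise. In both cases it is at most $9a_lWe^{-\theta(k-T_l)}$. Lemmas 1 and 2 and (21) give

$$w(k+1)\le\Big(1-\frac1\tau\Big)w(k)+2\|r(k)\|_{\tilde D^{-1}}\le\Big(1-\frac1\tau+\frac{18}{100\tau}\Big)We^{-\theta k}\le We^{-\theta(k+1)}.$$

The bounds therefore hold for all $k$. The error of the estimates in $\mathcal U_l$ is also at most $9a_lWe^{-\theta(k-T_l)}$. Summing over $l$ with (21) completes the proof. ∎

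## Appendix VII: Proof of Theorem 5

Call a set of agents *bare* if no random link touches it. A given set of $s$ agents is bare with probability at least $(1-q)^s(1-qs/n)^{n-s}$. Since $q\le1/2$, this exceeds $e^{-3qs}$ for large $n$.

In parts (i) and (ii), take the $y_i$ to be independent random signs, so that $R=1$. An output $Ay$ then has mean square error $\frac1n\mathbb E\|A-(I-\Pi)\|_F^2$. Any lower bound averaged over the signs holds for some fixed sign vector.

### A. DLM with Constant Parameters

Write $x(j)=A_jy$, so that $A_0=0$ and $A_1=\tilde D^{-1}$. Put $B_j=\tilde D^{1/2}A_j\tilde D^{1/2}$. Applying (7) with $\hat x=0$ gives $\|B_j\|\le3j$. Subtracting consecutive instances of (4) gives

$$\tilde Dx(j+1)-(2\tilde L_u-I)x(j)+(\tilde L_u-I)x(j-1)=0.$$

For arbitrary initial values and $j\ge1$, the solution of this recursion is

$$x(j)=A_j\tilde Dx(1)-A_{j-1}(\tilde L_u-I)x(0).$$

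Let $\Phi$ be its companion matrix in the coordinates $\tilde D^{1/2}x$, with eigenvalues $\zeta_1,\ldots,\zeta_{2n}$. Since $0\preceq\tilde L_u-I\preceq\tilde D$, Schur's inequality gives

$$\sum_i|\zeta_i|^{2k}\le\|\Phi^k\|_F^2\le2\sum_{j=k-1}^{k+1}\|B_j\|_F^2.\tag{22}$$

The geometric multiplicity of $\zeta$ as an eigenvalue of $\Phi$ equals the nullity of

$$\Psi(\zeta)=(\zeta-1)^2\tilde L_u+(\zeta-1)I+c\zeta^2L.$$

Choose $\lfloor n/s\rfloor$ disjoint arcs of $s\ge3$ agents in the ring, and suppose that $J$ of them are bare. On each bare arc take the vector with entries $\sin(\pi l/(s-1))$, $0\le l<s$. On the span of these vectors, the Rayleigh quotients of $L$ and $\tilde L_u$ are at most $40/s^2$ and $4c+\rho$, respectively.

Put $\mu=100c/s^2$. For $s\ge s_0(c,\rho)$ we have $\mu(4c+\rho)\le1/2$, and then $\Psi(1-\mu)$ is negative definite on that span. Since $\Psi(1)\succeq0$, each of the $J$ smallest eigenvalues of $\Psi(\zeta)$ vanishes somewhere in $(1-\mu,1]$. So $\Phi$ has at least $J$ eigenvalues in this interval, and the left side of (22) is at least $Je^{-4\mu k}$.

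Take $s=s_0+\lceil t/q\rceil$ with $t=(q^2k)^{1/3}$. Then $k/s^2\le t$, and $\mathbb EJ\ge ne^{-3qs}/(2s)$ for large $n$. Hence

$$\frac1n\sum_{j=k-1}^{k+1}\mathbb E\|B_j\|_F^2\ge C^{-1}qe^{-Ct}.\tag{23}$$

It remains to remove the degree weights. For any integer $d\ge3$,

$$\|B_j\|_F^2\le(2cd+\rho)^2\|A_j\|_F^2+18j^2\,|\{i:d_i>d\}|,$$

and $\mathbb P[d_i>d]\le1/(d-2)!$. Choose $d=\lceil C'(1+t+\log(1/q))\rceil$ with $C'$ large enough that the last terms account for at most half of the right side of (23). This leaves

$$\frac1n\sum_{j=k-1}^{k+1}\mathbb E\|A_j\|_F^2\ge C^{-1}q^2e^{-Ct}.$$

Since $\|A_j-(I-\Pi)\|_F^2\ge\frac12\|A_j\|_F^2-1$, part (i) follows for large $n$.

### B. Gossip Rules

The reduced fractions in $[0,1)$ with denominator at most $s$ number $(3/\pi^2+o(1))s^2$, and their discrepancy is $O(1/s)$ [19]. Hence there is an absolute $C_0\ge1$ such that, for $s\ge C_0$, every arc of length $C_0/s$ in $\mathbb R/\mathbb Z$ contains at least $s$ of these fractions other than $0$ and $1/2$. Distinct fractions are at least $1/s^2$ apart.

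Set $s=\lceil6C_0\sqrt{k/q}\,\rceil$. Take $n_0$ disjoint cycles of each length $3,\ldots,s$, choose a root in each, and join the roots by a path. This backbone has maximum degree four and $n\le n_0s^2$ agents.

Changing the variables of one agent changes the number of bare cycles of a given length by at most three. That number therefore has variance $O(n)$. For large $n_0$, with probability at least $1/2$, every length has at least $n_0e^{-3qs}/2$ bare cycles.

Let $\omega$ be a reduced fraction with denominator $j\in[3,s]$. On a bare cycle of length $j$, put $v_l=\sin(2\pi\omega l)$, with the root at $l=0$, and extend $v$ by zero. Then

$$v\ne0,\qquad\Pi v=v,\qquad Dv=2v,\qquad Lv=(2-2\cos2\pi\omega)v.$$

So $Av=F(\omega)v$, where $F(\omega)=Q(2-2\cos2\pi\omega)$ is a real trigonometric polynomial of degree at most $k$. Vectors on different cycles are orthogonal. Let $F_*$ be the maximum of $|F|$ over the fractions just considered. On the event above,

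$$\frac1n\|A-(I-\Pi)\|_F^2\ge\frac{e^{-3qs}}{2s^2}F_*^2.\tag{24}$$

Let $\omega_0$ maximize $|F|$ over the whole circle, so that $|F(\omega_0)|\ge1/2$. Put $J=\lceil4\pi eC_0k/s\rceil$, which is at most $s$. From the arc of length $C_0/s$ starting at $\omega_0$, select $J$ fractions that are at least $1/(2Js)$ apart, and interpolate $F$ at them.

The absolute values of the Lagrange coefficients at $\omega_0$ sum to at most

$$\sum_{l=1}^J\frac{(2C_0J)^{J-1}}{(l-1)!\,(J-l)!}\le(4eC_0)^J.$$

By Bernstein's inequality, $|F^{(J)}|\le(2\pi k)^J|F(\omega_0)|$ everywhere. The interpolation remainder is therefore at most

$$\frac{(2\pi kC_0/s)^J}{J!}|F(\omega_0)|\le\frac12|F(\omega_0)|.$$

It follows that $F_*\ge\frac14(4eC_0)^{-J}$. With $t=\sqrt{qk}$, both $J$ and $qs$ are at most $C(1+t)$. Substituting into (24) proves part (ii).

### C. Arbitrary Algorithms

Let $y_i=w_0+w_i$, where $w_0,\ldots,w_n$ are independent standard Gaussian variables. Then $\mathbb ER^2=2$ and $\mathbb E(\tilde x^*-w_0)^2=1/n$.

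An agent is the center of a bare arc of $2k+1$ agents with probability at least $e^{-3q(2k+1)}$. In that case, its estimate after $k$ rounds depends on the data only through that arc. Any such estimate of $w_0$ has mean square error at least $1/(2k+2)$, the posterior variance.

For large $n$, the mean square error of the algorithm, averaged over $y$, is therefore at least

$$\frac{e^{-3q(2k+1)}}{4k+4}\ge C^{-1}q^2e^{-Cqk}\,\mathbb ER^2.$$

Hence the bound of part (iii) holds for some fixed $y\ne0$. ∎

## References

[1] Q. Ling, W. Shi, G. Wu, and A. Ribeiro, "DLM: Decentralized linearized alternating direction method of multipliers," IEEE Trans. Signal Process., vol. 63, 2015.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," IEEE Trans. Signal Process., vol. 62, 2014.

[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," SIAM J. Optim., vol. 25, 2015.

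[4] H. Li and Z. Lin, "Revisiting EXTRA for smooth distributed optimization," SIAM J. Optim., vol. 30, 2020.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," In: Proceedings of ICML, 2017.

[6] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," In: Proceedings of NeurIPS, 2020.

[7] M. E. J. Newman and D. J. Watts, "Renormalization group analysis of the small-world network model," Phys. Lett. A, vol. 263, 1999.

[8] L. Addario-Berry and T. Lei, "The mixing time of the Newman–Watts small-world model," Adv. Appl. Probab., vol. 47, 2015.

[9] M. Krivelevich, D. Reichman, and W. Samotij, "Smoothed analysis on connected graphs," SIAM J. Discrete Math., vol. 29, 2015.

[10] R. Monasson, "Diffusion, localization and dispersion relations on 'small-world' lattices," Eur. Phys. J. B, vol. 12, 1999.

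[11] S. Jespersen, I. M. Sokolov, and A. Blumen, "Relaxation properties of small-world networks," Phys. Rev. E, vol. 62, 2000.

[12] B. Virág, "Anchored expansion and random walk," Geom. Funct. Anal., vol. 10, 2000.

[13] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," SIAM J. Math. Data Sci., vol. 2, 2020.

[14] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," In: Proceedings of NeurIPS, 2022.

[15] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[16] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," IEEE Control Syst. Lett., vol. 3, 2019.

[17] M. Sekanina, "On an ordering of the set of vertices of a connected graph," Publ. Fac. Sci. Univ. Brno, no. 412, 1960.

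[18] I. Benjamini, G. Kozma, and N. Wormald, "The mixing time of the giant component of a random graph," Random Structures Algorithms, vol. 45, 2014.

[19] H. Niederreiter, "The distribution of Farey points," Math. Ann., vol. 201, 1973.
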